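# Attainable standard deviations in the SPREAD constraint with identical domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SPREAD constraint states that $n$ integer variables have mean $\mu$ and standard deviation $\sigma$. Its propagators reason on the smallest and largest possible $\sigma$. We ask which values in between are attained when $\mu$ is fixed and every domain is $\{0,\dots,k\}$. The complexity of this question has a threshold in the parameter $p=\lfloor n\min(\mu,k-\mu)/k\rfloor$. If $p\ge\log_2\log_2k+8$, satisfiability can be decided, and $\sigma$ narrowed exactly, in time polynomial in $\log n$ and $\log k$. For every fixed $\varepsilon>0$, satisfiability is NP-hard under randomized reductions on instances with $p\ge(1-\varepsilon)\log_2\log_2k$. We also show that the number of distinct values needed to satisfy the constraint is $3\log_5\log k+O(1)$ in the worst case.

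## 1 Introduction

The constraint $SPREAD(X,\mu,\sigma)$ of Pesant and Régin [1] ties a set of variables to their mean and standard deviation. Schaus, Deville, Dupont and Régin [2] study propagation towards all three arguments. To narrow $\sigma$ they bound the maximum variance, and they name identical domains as the worst case of their method. Later propagators [3,4] achieve bound consistency for an upper limit on the variance. Maximizing the variance over arbitrary intervals is NP-hard [5].

For identical domains $\{0,\dots,k\}$ and a fixed mean, both extreme variances have closed forms (see [3,6]). This does not settle the constraint, because an interval for $\sigma$ can fall in a gap between attainable values. We ask how hard it is to detect this.

The same question arises when reported statistics of rating-scale data are checked, using necessary conditions [7] or heuristic search [8]. The best exact bound we know of comes from an integer program on the multiplicities of the values [9]. It is polynomial in $k$, hence exponential in the length of the input.

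Section 2 gives the background. Section 3 shows that, for $n\ge8$, parity is the only obstruction except near the maximum variance. Section 4 studies the assignments near the maximum.

Section 5 gives a polynomial algorithm for $p\ge\log_2\log_2k+8$. Section 6 shows that the coefficient of $\log_2\log_2k$ cannot be lowered unless NP has randomized polynomial algorithms. It also proves hardness for each fixed $n\ge3$. So three variables are hard, while many variables with a central mean are easy.

Section 7 determines, up to an additive constant, how many distinct values a solution may need. General support bounds for integer programs [10] give $O(\log k)$. The answer is $3\log_5\log k+O(1)$.

## 2 Background

As in [2], let $q=n\mu$. An *assignment* is a vector $x\in\{0,\dots,k\}^n$ with sum $q$. We write $|x|$ for the Euclidean norm. Since $n\sigma^2=|x|^2-q^2/n$, an interval for $\sigma$ amounts to an interval for $|x|^2$.

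**Definition 1 (Attaining the variance).** *The problem $\Pi_3(n,k,q,t,\tau)$ asks whether some assignment satisfies $t\le|x|^2\le t+\tau$. Such an assignment is a solution. The five integers are written in binary.*

Every assignment has $|x|^2\equiv q\pmod2$. The minimum $t^{\min}$ of $|x|^2$ is reached by the *centered* assignment, whose values differ by at most one. Write $q=hk+r$ with $0\le r<k$. The maximum $t^{\max}=hk^2+r^2$ is reached by the *extreme* assignment $(k,\dots,k,r,0,\dots,0)$. The parameter
$$p=\min\big(\lfloor q/k\rfloor,\lfloor(nk-q)/k\rfloor\big)$$
counts the variables that the extreme assignment puts at the less used end of the domain. The reflection $x_i\mapsto k-x_i$ preserves $p$ and shifts $|x|^2$ by a constant.

*Example 1 (Gaps).* For $n=16$, $k=10$ and $q=80$ we have $t^{\min}=400$ and $p=8$. The largest values of $|x|^2$ are $800, 782, 768, 766, 764, 758$.

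**Lemma 1.** *(a) Non-negative numbers with sum $A$ and largest element $A-y$ have sum of squares at most $A^2-Ay$.*

*(b) Let $x_1\ge\dots\ge x_n$ be an assignment with $h<n$, and let $j=\sum_{l\le h}(k-x_l)$. Then $(k-r)j\le t^{\max}-|x|^2$.*

*Proof.* For (a), the sum of squares is at most $A(A-y)$. For (b), let $i=\sum_{l>h+1}x_l$ and $v=x_{h+1}=r+j-i$. Then
$$|x|^2\le hk^2-2kj+(k-v)j+v^2+vi=t^{\max}-(k-r)j-ri.\qquad\square$$

**Lemma 2.** *There is a sequence of assignments from the centered one to the extreme one in which each assignment takes at most four values and each step changes $|x|^2$ by at most $2k$.*

*Proof.* Repeatedly take the first variable below $k$ and give it one unit from a largest later variable, until the later variables are all zero. The later variables always differ by at most one. □

We use Cauchy's lemma in the following form.

**Lemma 3.** [11] *Let $b>0$ be odd, and let $e$ be even with $0\le e<(b+1)(b+7)/12$. Then there are four non-negative integers with sum $b$ and sum of squares $a=(b^2+3)/4+e$.*

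Each such integer $v$ is less than $b/2+1$, because Cauchy–Schwarz gives $(4v-b)^2\le3(4a-b^2)<(b+4)^2$.

The *lattice width* of a planar convex body is the least variation over it of a non-zero integer linear form. A body without integer points has lattice width at most 3 [12]. For a rational parallelogram, two-dimensional lattice reduction finds an optimal form in polynomial time.

## 3 Values of σ far from the maximum

For partitions of $k$ into arbitrarily many parts, the gaps in the sum of squares are known to lie in a range of order $k^{3/2}$ (see [13]). We need a version with $n$ bounded parts and an arbitrary sum.

**Theorem 1.** *Let $n\ge8$, $t\equiv q\pmod 2$ and $t^{\min}\le t\le t^{\max}-16k^{3/2}$. Then some assignment with at most 21 distinct values has $|x|^2=t$.*

*Proof.* Suppose first that $k\le20$, and start from the centered assignment. If two variables share a value strictly between $0$ and $k$, moving them apart by one unit each adds 2 to $|x|^2$. When this is no longer possible,
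$$t^{\max}-|x|^2\le\sum_ix_i(k-x_i)\le k^3/6<16k^{3/2}.$$
So $t$ was met on the way.

Now let $k>20$ and $t>t^{\min}$. By reflection assume $q\le nk/2$, so that $q\le(n-4)k$. A *position* is an odd $b$ with $0<b<2k$, together with $y\in\{0,\dots,k\}^{n-4}$ of sum $q-b$. Its value is $f=(b^2+3)/4+|y|^2$, which has the parity of $q$. By Lemma 3, $y$ extends to an assignment with $|x|^2=t$ whenever
$$0\le t-f<(b+1)(b+7)/12.\tag1$$

We first find a position with $y$ centered and $f\le t^{\min}+2\le t$. If the centered assignment has two values, set aside three copies of the more frequent one (the smaller in a tie) and one copy of the other. Let $b$ be their sum. If it has a single value $v$, take $b=4v-1$. In both cases $q\le nk/2$ gives $b<2k$.

Let $b^*$ be the least odd integer that is at least $7\sqrt k$. Then $b^*<8\sqrt k<2k$. Also $b^*<q$, since $16k^{3/2}\le t^{\max}\le kq$. Move $b$ to $b^*$ in steps of two, keeping $y$ centered. Then make $y$ extreme by Lemma 2. At the end $f>t^{\max}-2kb^*>t$.

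A step that raises $b$ adds at most $(b+1)-2$ to $f$. Every other step starts with $b\ge7\sqrt k$ and adds at most $4k$. In both cases the increase is at most $(b+1)(b+7)/12$. Hence the last position with $f\le t$ satisfies (1). The resulting assignment takes at most eight values. □

## 4 Study of the values near the maximum

In this section we assume
$$k\ge2^{14},\qquad r\le k/2,\qquad t\equiv q\pmod 2,\qquad t>t^{\max}-16k^{3/2}.\tag2$$
The condition on $r$ can be arranged by reflection. We let $L_0\ge1024$ be a sufficiently large absolute constant. All implied constants are absolute, and those in the estimates that determine $L_0$ do not depend on it.

Call the first $h$ variables *high* and the others *low*. These are the two *sides*. The *offset* of a variable is $k-x_i$ if it is high, and $x_i$ if it is low.

**Definition 2 (Frames).** *A shape declares some initial variables of each side fixed, the next variable the pile of that side, and the rest empty. Each side must have at least seven empty variables.*

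*A frame of that shape is a vector $x\in\mathbb Z^n$ with sum $q$ whose empty variables have offset 0. It is valid if it is an assignment. A completion of a valid frame redistributes the offset of each pile, in non-negative integers, among that pile and the empty variables of its side.*

Let $L\ge S$ be the offsets of the two piles. In a tie, the low pile counts as the larger. Put $D(x)=|x|^2-t$, and let $c(x)$ be the least squared norm of a completion. Completing a frame lowers $|x|^2$ by $L^2+S^2$ minus the sum of squares of the new offsets.

A *direction* is a non-zero difference $w$ of two frames of the same shape. A *line* is a set $x+\mathbb Zw$. The frames without fixed variables form the *root line*.

*Example 2 (Root line).* In Example 1, a frame on the root line has two piles of equal offset $j$, and $|x|^2=800-20j+2j^2$. For $j=2$ the completions give $768$, $766$ and $764$.

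**Lemma 4 (Completions).** *The squared norms of the completions of a valid frame range from $c(x)$ to $|x|^2$, with gaps of at most $2L$. If $L\ge1024$, then $c(x)\le|x|^2-L^2/2$, and every integer of the parity of $q$ in $[c(x),|x|^2-16L^{3/2}]$ is attained with at most 25 values besides the fixed ones.*

*Proof.* Redistributing a pile of offset $A$ is our problem with $k=q=A$ and at least eight variables. So Lemma 2 gives the first claim.

For the larger pile, the least sum of squares is at most $L^2/8+2$. Theorem 1 gives every value of the right parity from there up to $L^2-16L^{3/2}$. This range is longer than $2L$. It therefore bridges the steps of the sequence that Lemma 2 gives for the other pile. □

**Definition 3.** *A valid frame is rich if $16L^{3/2}\le D\le L^2/2$. It is thin if $L\ge L_0$, $0\le D<16L^{3/2}$, all offsets are at most $3k/4$, and all fixed offsets are at least $L/2$.*

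A rich frame has $L=0$ or $L\ge1024$. By Lemma 4, it has a completion of squared norm exactly $t$.

Consider a frame of the same shape as a thin frame $x$, within distance $L(x)/4$ of it. This frame is valid provided that the pile which is smaller in $x$ keeps a non-negative offset.

The *split* $x[y]$ fixes the larger pile at offset $L-y$ and makes the next variable a pile of offset $y$. Thus
$$D(x[y])=D(x)-2y(L-y).\tag3$$

Given a solution $z$, make its $h$ largest entries high and sort each side by non-increasing offset. Its *chain* $x^0,x^1,\dots$ starts at the frame of the root line of which $z$ is a completion. While $x^l$ is thin and a split gives an allowed shape, $x^{l+1}=x^l[y]$ is the split whose new fixed variable agrees with $z$.

**Lemma 5 (Chains).** *Along a chain, $0\le D\le\tau+L^2+S^2$, and each split has $0\le y\le D/L<16\sqrt L$. A side that has been split $H=\lceil\log_2\log_2k\rceil$ times has a pile of offset below 512, and is not split again. A frame of the chain that is not thin has $L<L_0$ or $D\ge16L^{3/2}$.*

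*Proof.* The solution $z$ is a completion of every frame of its chain. This gives the bounds on $D$, and Lemma 1(a) gives those on $y$. Since $y/256<(L/256)^{1/2}$, after $H$ splits a pile is below $256k^{2^{-H}}\le512$.

By Lemma 1(b), the piles of $x^0$ are $j\le32\sqrt k$ and $r+j\le3k/4$. Each newly fixed offset exceeds $L-16\sqrt L\ge L/2$, and $L$ never increases. So the conditions on offsets in Definition 3 always hold. □

A line may contain very many thin frames. We next show that such a line either contains a rich frame or has a rigid form.

**Definition 4 (Runs).** *Let $x$ be thin, and let the direction $w$ raise the offset of its smaller pile by $\beta>0$. Put $U=\lfloor S/\beta\rfloor$. The pair $(x,w)$ is a run ending at $x$, with step $\beta$, if*
$$\langle x,w\rangle\le-L|w|/20\quad\text{and}\quad D(x-Uw)<32L^{3/2}.$$

**Lemma 6.** *Let $x$ be thin, and let $w$ be a direction with $|w|\le L/50$ and $-L^2/50\le\langle x,w\rangle\le0$. If $x+\mathbb Zw$ has no rich frame, then $(x,w)$ is a run.*

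*Proof.* We have $D(x+uw)=D(x)+2u\langle x,w\rangle+u^2|w|^2$. Walk from $x$ in either direction, staying within distance $L/4$. Each step changes $D$ by at most $L^2/25+L^2/100=L^2/20$.

So the first frame with $D\ge32L^{3/2}$, if there is one, has $D\le32L^{3/2}+L^2/20$. Its larger pile lies in $[3L/4,5L/4]$. For $L_0$ large it would be rich if it were valid. Hence it is invalid.

Choose an integer $u$ with $L/5\le u|w|\le L/4$. Then $D(x-uw)\ge L^2/25$, so the backward walk does meet such a frame. The smaller pile must be negative there. Therefore $\beta>0$ and $D(x-Uw)<32L^{3/2}$.

All frames of the forward walk are now valid, so $D(x+uw)<32L^{3/2}$. If $\langle x,w\rangle>-L|w|/20$, then $D(x+uw)\ge u|w|(u|w|-L/10)\ge L^2/50$, a contradiction. □

Consider a run with $U\ge1$, and put $x_u=x-(U-u)w$. Then
$$D(x_u)=D_0-\gamma u+u^2|w|^2,\qquad\gamma=2U|w|^2-2\langle x,w\rangle .$$
Here $\gamma\ge2U|w|^2$ and $\gamma\ge L|w|/10$. Since $D(x_U)\ge0$, we get $\gamma U\le2D_0$. Hence $U|w|\le20D_0/L$ and
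$$S<(U+1)\beta\le2U|w|<1280\sqrt L.\tag4$$
So the same pile is the larger one in all of $x_0,\dots,x_U$. Write its offset as $m+\alpha u$, where $|\alpha|\le|w|$. This offset is $L+O(\sqrt L)$. With $J=D_0/(2m)$ we have
$$J=O(\sqrt m),\qquad\gamma U\le4mJ,\qquad U|w|=O(J),\qquad S=O(J).\tag5$$

Let $x_u[y]$ denote the split of this pile, for all integers $u,y$. The map $(u,y)\mapsto x_u[y]$ is affine and injective. By (3),
$$D(x_u[y])=\lambda(u,y)+2y^2+u^2|w|^2-2\alpha uy,\qquad\lambda(u,y)=D_0-\gamma u-2my.\tag6$$

**Lemma 7.** *There are absolute constants $C,U_0,W$ with the following property. For a run with $U\ge U_0$ and $\tau\le2L$, put $\Theta=\max(J^2,\tau)$ and*
$$P=\{(u,y)\in\mathbb R^2:\ 0\le u\le U,\ |\lambda(u,y)|\le C\Theta\}.$$

*(a) If $0\le u\le U$ and $x_u,x_u[y]$ are consecutive in a chain, then $y=O(J)$ and $(u,y)\in P$.*

*(b) If $P$ has lattice width above $W$, then some $x_u[y]$ is rich (when $\Theta=J^2$) or is a solution (when $\Theta=\tau$).*

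*Proof.* (a) Lemma 5 gives $0\le y\le D_0/(m+\alpha u)=O(J)$. Both piles of $x_u[y]$ are then $O(J)$, so $D(x_u[y])=O(\Theta)$. Now (5) and (6) give $\lambda=O(\Theta)$. This fixes $C$.

(b) Let $\delta>0$ be small and $U_0\ge1/\delta$. Let $P'$ be the parallelogram
$$0\le u\le\delta U,\qquad\Theta/4\le\lambda(u,y)+2J^2\le\Theta/3.$$
The following estimates hold on $P'$, with constants independent of $\delta$. We have $\Theta=O(m)$ and $1\le\delta U=O(\delta J)$. Hence
$$y-J=-(\gamma u+\lambda)/(2m)=O(\delta J).$$
Also $u|w|=O(\delta J)$, and the smaller pile of $x_u$ is less than $(u+1)\beta=O(\delta J)$.

So an integer point of $P'$ gives a valid frame $x_u[y]$ whose larger pile is $y$. By (6), it has $D=\lambda+2J^2+O(\delta J^2)$. Fix $\delta$ so that $\Theta/5\le D\le2\Theta/5$ and $|y-J|\le J/10$. If $\Theta=\tau$, this frame is a solution. If $\Theta=J^2$, it is rich once $U_0$, and hence $J$, is large enough.

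If $P'$ has no integer point, its lattice width is at most 3. Since $P$ lies in a translate of $\max(1/\delta,24C)\,P'$, we may take $W=3\max(1/\delta,24C)$. □

We call a run *long* if $U\ge U_0$.

## 5 Exact narrowing of σ

The algorithm follows all chains at once, grouping their frames into lines. A valid frame is *closing* if some completion of it is a solution and one of the following holds:

1. $2L\le\tau$;
2. $L\ge L_0$ and $D\ge16L^{3/2}$;
3. $L<L_0$.

Every rich frame is closing. Frames are stored by the offsets of their non-empty variables.

**Lemma 8.** *Whether a line contains a closing frame can be decided in polynomial time.*

*Proof.* In cases 1 and 2, Lemma 4 shows that a suitable completion exists exactly when $D\ge0$ and $c(x)\le t+\tau$.

The valid frames form an interval of the line. On it $c$ is convex, because the squared norm of a centered assignment is a convex function of its sum. So $c(x)\le t+\tau$ defines an interval, which binary search finds. The remaining conditions are $O(1)$ polynomial inequalities of degree at most four in one variable.

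In case 3, if case 1 fails, a closing frame has $0\le D\le2L_0+2L_0^2$. As $D$ is a non-constant integer quadratic, $O(1)$ frames qualify. Each has $O(1)$ completions up to order. □

Suppose a line has no closing frame. Cut its thin frames into $O(1)$ intervals such that, on each one, the same pile is the larger and $w$ can be oriented so that $\langle x,w\rangle\le0$. These intervals are again computed by solving inequalities of bounded degree.

Take an interval $I$ with more than $U_0$ frames, and let $x$ be its last frame in direction $w$. Since $x$ and $x-w$ are thin,
$$|w|^2-2\langle x,w\rangle=D(x-w)-D(x)<16L(x-w)^{3/2}.$$
In particular $|w|\le4L(x-w)^{3/4}$, so $L(x-w)\le2L(x)$. Thus $|w|=O(L^{3/4})$ and $\langle x,w\rangle=O(L^{3/2})$. By Lemma 6, $(x,w)$ is a run.

The smaller pile is non-negative on $I$, so $I\subseteq\{x_0,\dots,x_U\}$ and the run is long. Finally, $c(x)\le|x|^2-L^2/2\le t$ and $x$ is not closing, so $\tau<2L$. Hence Lemma 7 applies.

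**Algorithm 1:** Explore(line)

```
if the line contains a closing frame then stop with YES
for each interval I of thin frames whose larger pile
         is on a side with fewer than H fixed variables do
    if I has at most U0 frames then
        for each x in I do Explore({x[y] : y integer})
    else
        compute the long run containing I and its parallelogram P
        if P has lattice width above W then stop with YES
        cover the integer points of P by at most W+1 lattice lines
        for each of them do Explore(its image under (u,y) -> x_u[y])
```

**Theorem 2.** *On instances with $k\ge2$ and $p\ge\log_2\log_2k+8$, the problem $\Pi_3$ is decidable in deterministic polynomial time.*

*Proof.* If $k<2^{14}$, the multiplicities of the values satisfy an integer program of bounded dimension, and [14] applies. Otherwise reflect so that $r\le k/2$. Intersect $[t,t+\tau]$ with $[t^{\min},t^{\max}]$ and round its ends inward to the parity of $q$. Answer NO if it is empty, and YES if Theorem 1 applies to its lower end.

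Now (2) holds. Explore the root line, and answer NO if the search ends without stopping. Each side has at least $p\ge H+8$ variables, so every shape used is allowed. A YES is correct by the definition of closing frames and by Lemma 7(b).

Conversely, suppose that a solution exists and the search does not stop. By induction, using Lemmas 5 and 7(a), every frame of its chain lies on an explored line. The last frame is closing by Lemma 5, a contradiction.

The recursion has depth at most $2H$ and bounded branching, so it makes $2^{O(H)}=(\log k)^{O(1)}$ calls. Each new line is computed from one or two valid frames, so all numbers have polynomial length. □

**Corollary 1.** *For a fixed mean and $p\ge\log_2\log_2k+8$, the least and greatest attainable $\sigma$ in a given interval can be computed in polynomial time. If $p\ge\log_2\log_2k+9$, one can also test in polynomial time whether a given value of a variable belongs to a solution.*

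*Proof.* Use binary search on $|x|^2$ for the first claim. For the second, fixing a variable leaves an instance on $n-1$ variables and lowers $p$ by at most one. □

## 6 Hardness below the threshold

A *two-pile problem* $(A,B,T)$ specifies a number of parts for each of two sides. It asks for non-negative integer parts that sum to $A$ on the first side and to $B$ on the second, with total sum of squares $T$. We assume $0\le T\le A^2+B^2$. The reductions below never err and run in expected polynomial time.

Hardness results for quadratic equations go back to Manders and Adleman [15]. Sardari [16] treats sums of squares with congruence conditions, under arithmetic conjectures. The next proof adapts the folklore reduction from subset sum to finding a divisor in an interval, using arguments of primes in place of logarithms.

Let $\omega=e^{2\pi i/3}$. We use the following consequence of Coleman's theorem [17, Theorem 2.1]. For large $Y$, every sector with vertex 0 and angle $Y^{-1/10}$ contains $\Omega(Y^{9/10}/\log Y)$ elements of $\mathbb Z[\omega]$ whose norm is a prime in $[Y/2,Y]$.

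**Lemma 9.** *The two-pile problem with $B=0$ and three parts on the first side is NP-hard under randomized reductions.*

*Proof.* We reduce from Partition: given positive integers $a_1,\dots,a_\ell$, is some signed sum $\sum\pm a_i$ zero? Let $\theta=1/(2\sum a_i)$, and let $Y$ be a large constant multiple of $(\ell/\theta)^{10}$.

Find $\pi_1,\dots,\pi_\ell\in\mathbb Z[\omega]$ with distinct prime norms in $[Y/2,Y]$ and $|\arg\pi_i-a_i\theta|\le\theta/(8\ell)$. Each truncated sector has $O(Y^{9/10})$ lattice points. So random sampling with deterministic primality testing takes expected polynomial time. Let $N$ be the product of the norms.

Consider the products formed by choosing $\pi_i$ or $\bar\pi_i$ for each $i$. Their arguments $\varphi$ satisfy $|\varphi|<\pi/3$. If some signed sum is zero, one product has $|\varphi|\le\theta/8$. Otherwise all have $|\varphi|\ge7\theta/8$.

The function $g(\varphi)=2\cos(\pi/3-\varphi)$ increases on $[0,\pi/3]$, and $g'\ge1$ on $[0,1/2]$. So we can compute an integer $A$ with
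$$\sqrt N\,g(\theta/8)\le A<\sqrt N\,g(7\theta/8),\qquad A\equiv\textstyle\prod\pi_i\pmod{1-\omega}.$$
Put $T=(A^2+2N)/3$. This is an integer because $A^2\equiv N\equiv1\pmod3$, and $T\le A^2$.

The map $\xi=x_0+x_1\omega+x_2\omega^2$ is a bijection from the integer triples with sum $A$ onto the elements $\xi\equiv A\pmod{1-\omega}$. It satisfies
$$2|\xi|^2=3\textstyle\sum x_l^2-A^2,\qquad3x_l=A+2\,\mathrm{Re}(\xi\omega^{-l}).$$
So the sum of squares is $T$ exactly when $|\xi|^2=N$. Modulo $1-\omega$ we have $\bar\pi_i\equiv\pi_i\not\equiv0$, $\omega\equiv1$ and $-1\not\equiv1$. By unique factorization, the admissible $\xi$ are therefore the products above, multiplied by powers of $\omega$.

The corresponding triple is non-negative exactly when $A\ge\sqrt N\,g(|\varphi|)$. This holds for some product exactly when some signed sum is zero. □

We now add variables whose values are forced. Part (b) of the next lemma is used in Section 7.

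**Lemma 10 (Forcing).** *Consider a two-pile problem $(A,B,T)$ with $A,B\le M$, where $M\ge1$ is an integer. Its solutions correspond bijectively, up to order, to those of each problem below.*

*(a) For $A_1\ge5M^2$, the problem $(A_1,B,T_1)$ with $T_1=T+(A_1-A)^2$ and one more part on the first side. The new part is $A_1-A$.*

*(b) A problem with totals at most $10^4M^5$, two more parts on the first side and one more on the second. Each new part exceeds all earlier parts of its side.*

*(c) For $A\ge B$ and $k\ge13M^2$, the problem $\Pi_3$ with $q=hk+A-B$, $t=hk^2-2kB+T$ and $\tau=0$. Here $n$ is the total number of parts, $h<n$ is the number on the second side, and the parts are the offsets.*

*Proof.* In each case we show that a solution of the new problem has the stated form. The converse is a substitution.

(a) Let $A_1-y$ be the largest part on the first side. Lemma 1(a) gives $A_1y\le2AA_1+B^2$, so $y\le2A$. The other parts have sum of squares $R\le y^2+B^2\le5M^2$. If $y\ne A$, then
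$$5M^2\ge|T-R|=|A-y|(2A_1-A-y)\ge7M^2,$$
which is impossible.

(b) Put $K=3M$ and apply (a) with $A_1=K^2$. Then add one part to each side and set
$$G=10K^4,\quad A_2=KG,\quad B_2=(2K+1)G,\quad T_2=T_1+(A_2-K^2)^2+(B_2-B)^2.$$
The totals are at most $30K^5\le10^4M^5$. Let $A_2-y$ and $B_2-z$ be the largest parts on the two sides of a solution. Let $R$ be the sum of squares of the other parts.

Lemma 1(a) gives $A_2y+B_2z\le2(A_2K^2+B_2B)$, so $y+z\le3K^2$. The equation for $T_2$ reads
$$(y^2+z^2+R)-(K^4+B^2+T_1)=2G\big(K(y-K^2)+(2K+1)(z-B)\big).$$
Both brackets on the left lie in $[0,18K^4]$, so both sides vanish. Hence $y=K^2-(2K+1)u$ and $z=B+Ku$ for an integer $u$. Since $B<K$, we have $u\ge0$.

If $u\ge1$, then $y+z<K^2-A$. This gives $y^2+z^2+R<2(K^2-A)^2\le K^4+T_1$, a contradiction. So $u=0$.

(c) Sort a solution, and let $j$ be the total offset of its $h$ largest entries. Lemma 1(b) gives $(k-M)j\le M^2+2kM$, so $j\le3M$. The offsets have sum of squares $R\le j^2+(r+j)^2\le25M^2$. Now $R-T=2k(j-B)$ forces $j=B$. □

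**Theorem 3.** *The problem $\Pi_3$ with $\tau=0$ is NP-hard under randomized reductions for every fixed $n\ge3$. For every fixed $\varepsilon>0$, the same holds on instances with $n=2p+1$ and $p\ge(1-\varepsilon)\log_2\log_2k$.*

*Proof.* Take an instance $(A,0,T)$ from Lemma 9. For the first claim, give its second side $n-3$ parts and apply Lemma 10(c).

For the second claim, apply Lemma 10(a) with $A_1=5M^2$ a total of $l=\lceil\varepsilon^{-1}\log_2\log_2(5A)\rceil$ times, starting from $M=A$. The first side then has $l+3$ parts, and its total $M$ satisfies $5M=(5A)^{2^l}$. This number has polynomial length.

Give the second side $l+2$ parts and apply Lemma 10(c) with $k=(5M)^2$. Then $p=l+2$, $n=2p+1$, and
$$\log_2\log_2k=l+1+\log_2\log_2(5A)\le(1+\varepsilon)p.\qquad\square$$

## 7 The number of distinct values

The centered and extreme assignments take at most three values. Intermediate variances may need more. Let $V(k)$ be the least number such that, for every $n$, every mean and variance attained on $\{0,\dots,k\}^n$ are attained with at most $V(k)$ distinct values.

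In this section $\tau=0$. Call a thin frame *wide* if $S>1280\sqrt L$, and *narrow* otherwise. Its *weight* $\nu$ is the least step of a long run ending at it, or $S+1$ if there is no such run.

We always have $\nu\le S+1$. Every run ending at the frame satisfies $\nu\le U_0\beta$, since a run that is not long has $S+1\le U_0\beta$. By (4), a wide frame has $\nu=S+1$.

**Lemma 11.** *Assume (2). Let $x$ and $x'=x[y]$ be consecutive thin frames of a chain, and suppose that no frame of the shape of $x'$ is rich. Use primes for the parameters of $x'$.*

*(a) If $x$ is wide, then $x'$ is narrow, $L'\le\nu$ and $\nu'=O(1)$.*

*(b) If $x$ is narrow, then $L'=O(\sqrt L)$ and $L'^2\nu'=O(L\nu)$.*

*Proof.* (a) We have $y<16\sqrt L<S$, so $L'=S$. The direction $w=x[y+1]-x[y]$ has norm $\sqrt2$, and $\langle x',w\rangle=-(L-2y)\in[-S^2/50,0]$. By Lemma 6, $(x',w)$ is a run with step 1. So $\nu'\le U_0$. Either $S'=0$ or (4) applies, so $x'$ is narrow.

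(b) The piles $y$ and $S$ of $x'$ are both $O(\sqrt L)$, and $\nu'\le S+1$. This settles the case $\nu=S+1$.

Otherwise take a long run $(x,w)$ with step $\beta=\nu$. By Lemma 7, $L'=O(J)$, and some non-zero integer form $v_1y-v_2u$ varies by $O(1)$ on $P$. The sides of $P$ are the vectors $(0,CJ^2/m)$ and $(U,-\gamma U/(2m))$. Therefore
$$v_1=O(m/J^2),\qquad\gamma v_1+2mv_2=O(m/U).$$
By (5), both $|v_1||w|$ and $|v_2|$ are $O(m/(JU))$.

Let $w'=x_{U+v_1}[y+v_2]-x'$. Then $|w'|=O(m/(JU))$. Differentiating (6) along $(v_1,v_2)$ gives
$$2\langle x',w'\rangle=-(\gamma v_1+2mv_2)+O\big(J(|v_1||w|+|v_2|)\big)=O(m/U).$$

Let $C'$ be a large constant. If $L'^2\le C'm/U$, then $\nu'\le S+1\le2U\beta$ gives $L'^2\nu'=O(m\beta)$.

Otherwise $\langle x',w'\rangle=O(L'^2/C')$. Since $L'=O(J)$, also $|w'|=O(L'/C')$. So Lemma 6 applies to $x'$ and one of $\pm w'$. Hence $\nu'=O(\beta')$, where $\beta'$ is the step of this run. There are two cases.

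- If the smaller pile of $x'$ is the old one, then $\beta'=|v_1|\beta$. So $L'^2\beta'=O(J^2\cdot m\beta/J^2)=O(m\beta)$.
- If it is the new one, then $\beta'=|v_2|$ and $L'=S\le2U\beta$. So $L'^2\beta'=O(U\beta\cdot J\cdot m/(JU))=O(m\beta)$.

As $m=O(L)$, the claim follows. □

**Theorem 4.** *As $k\to\infty$, $V(k)=3\log_5\log k+O(1)$.*

*Proof.* **Lower bound.** Start from the two-pile problem $(1,1,2)$ with one part on each side, and apply Lemma 10(b) $l$ times. The totals are then at most $M$, where $10M=10^{5^l}$. The unique solution has $3l+2$ parts, distinct within each side.

Exchange the sides if necessary and apply Lemma 10(c). Low values are at most $M$ and high values at least $k-M$. So $V(k)\ge3l+2$ for every $k\ge10^{2\cdot5^l}$.

**One pile.** Non-negative integers with sum $A$ can be replaced by equally many, with the same sum and sum of squares, that take at most
$$\log_2\log_2(A+4)+O(1)\tag7$$
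values. This is clear if there are fewer than eight of them, if $A\le512$, or if Theorem 1 applies with $k=q=A$. Otherwise keep the largest one. By Lemma 1(a) the others sum to less than $16\sqrt A$, and we repeat.

**Stopping the chain.** Take a solution. By Theorem 1 and reflection, we may assume (2). If a side has fewer than eight variables, apply (7) to the other side, whose total offset is at most $k$ by Lemma 1(b). This suffices because $\log_2Z\le3\log_5Z$ for $Z\ge1$.

Otherwise follow the chain up to the first index $N$ at which one of the following holds:

- $x^N$ is not thin;
- a side of $x^N$ has only seven empty variables;
- some rich frame has at most $N+1$ fixed variables.

In the first and third cases, Lemmas 4 and 5 give a solution with $N+O(1)$ values. In the second case, keep that side and apply (7) to the other. So it suffices to bound $N+\log_2Z$, where $Z=\log_2(L(x^N)+4)$.

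**Decay along the chain.** Lemma 11 applies to consecutive frames before $x^N$. Put $a=\log L$, $b=\log\nu$ and $E=a+b$. Write $\lesssim$ for inequality up to an additive constant. Always $b\lesssim a$, and narrow frames have $2b\lesssim a$.

Let $x$ be narrow, with successors $x',x'',x'''$ before $x^N$. Lemma 11(b) gives $2a'+b'\lesssim E$. If $x'$ is also narrow, then $E'\lesssim\frac35(2a'+b')\lesssim\frac35E$. There are three cases.

1. The frame $x'$ is wide. Then $x''$ is narrow and $E''\lesssim b'\lesssim E/3$.
2. The frame $x'$ is narrow and $x''$ is wide. By case 1, $x'''$ is narrow and $E'''\lesssim E'/3\lesssim E/5$.
3. Both $x'$ and $x''$ are narrow. Then $E''\lesssim\frac35E'$ and $E''\lesssim\frac32a''\lesssim\frac34a'$. Hence $3E''=\frac53E''+\frac43E''\lesssim E'+a'\lesssim E$.

Since $3>5^{2/3}$, in every case we reach a narrow frame after $d\in\{2,3\}$ steps, and $E$ falls to at most $5^{-d/3}E+O(1)$. The first or second frame of the chain is narrow, with $E=O(\log k)$. As $L$ never increases,
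$$\log(L(x^l)+4)=O(5^{-l/3}\log k+1)\qquad(0\le l\le N).$$
Once $l\ge3\log_5\log k$, the piles are bounded. Each split lowers their total, so $N\le3\log_5\log k+O(1)$. It follows that $Z=O(5^{-N/3}\log k)$, and
$$N+\log_2Z\le N+3\log_5Z\le3\log_5\log k+O(1).\qquad\square$$

## 8 Conclusion

We have studied SPREAD with a fixed mean and identical interval domains. Exact narrowing of $\sigma$ is polynomial when $p\ge\log_2\log_2k+8$, and NP-hard under randomized reductions if the leading coefficient is lowered. The same analysis shows that $3\log_5\log k+O(1)$ distinct values always suffice and are sometimes needed.

The algorithm is a complexity result: its exponent depends on constants that we have not optimized. We leave open the second-order term of the threshold, a deterministic hardness proof, and the case where $\mu$ ranges over a long interval.
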